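# REMEMBER MORE AND WAIT LONGER: THE PRICE OF WALLTIME AS MEMORY IN RUNTIME-AWARE RL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent in a runtime-aware MDP reads its accumulated walltime and chooses how much to add to it. Unrestricted policies are known to gain nothing from this input. For a policy with bounded capacity or memory, however, the walltime is a writable store. We determine the price of using it, in tasks where the agent must keep acting correctly along a Markov chain. If the chain is reversible, the least thinking time per decision lies between $K/2$ and $K$, where $K$ is the value of an explicit convex program. This holds for every controller class, both constants are sharp, and beating the factor two is NP-hard. At every discount factor, a random *win-stay, lose-shift* rule earns at least half of the optimal value. For instance, an agent with $M<m$ memory states can run an up-down counter modulo $m$ with $\Theta(m/M^3)$ extra steps per decision, and no fewer. Reversibility is essential: in products of copies of an irreversible chain, planned waiting can be polynomially cheaper than random switching.

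## 1 INTRODUCTION

We ask what the walltime is worth to an agent that is too small to represent the optimal policy. Anonymous (2027) introduced runtime-aware MDPs (RAMDPs), in which the walltime is part of the state and the runtime is part of the action. Their Theorem 5 states that policies may ignore the walltime. That theorem ranges over all policies, including those that output the best action at once. Thinking is only needed when the policy class is restricted, and then the replacement policy may lie outside the class.

For a restricted agent the walltime has a use. Consider a memoryless agent that will later need the bit it sees now. It can think for one extra step if the bit is one, and afterwards read the parity of the walltime. An agent that has searched through several small controllers can likewise record which one worked. But this store is awkward: it only increases, and every increment discounts all future reward. Our question is therefore quantitative.

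*How much thinking per decision does a bounded agent need if it uses the walltime as well as possible?*

**Related works.** Hanna & Corrado (2025) and Ghugare et al. (2026) study when extra computation helps a policy. Storing information in the environment (Peshkin et al., 1999) and conveying it through delays (Anantharam & Verdú, 1996) are established ideas. Reveron-Fonseca (2026) finds on one benchmark that a step counter recovers most of the advantage of a recurrent policy. In an RAMDP the agent also controls the counter and pays to advance it.

The closest quantitative result is the square-root rule of broadcast scheduling (Ammar & Wong, 1985), together with its randomized 2-approximation (Bar-Noy et al., 2002). It corresponds to independent states and controllers that each handle one state. Bar-Noy et al. (2003) treat dependent requests through cyclic orders of single items. Our result allows any reversible chain, overlapping sets of states, arbitrary repetitions and discounting.

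Our proof combines two known tools. Energy arguments were used to lower-bound the number of single-site moves needed to spread mass over a graph (Paterson et al., 2009; Florescu et al., 2018). The variational formula for a sum of local inverses comes from Schwarz methods (Xu, 1992; Griebel & Oswald, 2012). A factor two also appears in Kwon's (2026) comparison of random and deterministic scans, which concerns the spectral gap of a fixed sweep.

**Contributions.** We reduce bounded capacity and bounded memory to one scheduling problem (§2). For reversible chains we solve it up to a sharp factor two (§3). We then show that two is the threshold for polynomial-time approximation (§4), and that the solution breaks down without reversibility (§5).

## 2 PROBLEM SETTING (TRACKING TASKS, SCHEDULES, AND MEMORY)

We first define the tasks and then two kinds of bounded agent. All proofs are in §A.

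**Runtime-aware MDPs.** At decision $h$, a policy outputs an action $A_h$ and a runtime $C_h\ge1$. The walltime starts at $W_0=0$ and follows $W_{h+1}=W_h+C_h-1$, so it counts the extra thinking steps. The return is $\sum_{h\ge0}\gamma^{h+W_{h+1}}r(S_h,A_h)$, where $\gamma\in(0,1)$.

**Tracking tasks.** Let $P$ be an irreducible Markov matrix on a set $\mathcal X$ of $m\ge2$ states, with stationary distribution $\mu$. Each state has one correct action. Playing it earns reward one, and the state then moves according to $P$. Any other action ends the episode. We write $D$ for the largest expected hitting time between two states. The chain is *reversible* if $\mu(x)P(x,y)=\mu(y)P(y,x)$ for all $x,y$.

**Bounded capacity.** The agent has a class of controllers, which are maps from states to actions. The *block* of a controller is the set of states on which it is correct. We assume that the family $\mathcal B$ of nonempty blocks covers $\mathcal X$ and that $\mathcal X\notin\mathcal B$.

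As in Example 3 of Anonymous (2027), a verifier rejects wrong proposals, and each rejection costs one step. A walltime-dependent policy assigns a controller to each walltime. It is thus a *schedule* $\sigma=(B_0,B_1,\dots)$ of blocks, under which

$$W_{h+1}=\min\{w\ge W_h: X_h\in B_w\},\qquad V^\sigma(x)=\mathbb E_x\sum_{h\ge0}\gamma^{h+W_{h+1}}.$$

Here $\min\emptyset=\infty$ and $\gamma^\infty=0$. A walltime-independent policy with the same architecture must restart its list of controllers at every decision.

> **Example 1. Small lookup tables on a ring.**
>
> Let $P$ be the simple random walk on a ring of $2000$ states, and let the blocks be all sets of $19$ states. The first $c$ entries of any list cover at most $19c$ states. A walltime-independent policy therefore averages at least $\sum_{c\ge1}(1-19c/2000)_+>52$ extra steps per decision.
>
> Now mark every tenth state and center a block on each mark. Schedule the $100$ even marks, then the $100$ odd marks, and repeat. A walk at a mark makes $100$ decisions on average before leaving its block, and it leaves at a mark of the other parity. Each period of $200$ thinking steps yields $200$ decisions on average. This policy needs *one* extra step per decision.

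Let $N_n=|\{h:W_{h+1}<n\}|$ be the number of decisions made by the first $n$ blocks, and let $a_n=\max_{\sigma,x}\mathbb E_xN_n$. Call a schedule *cyclic* if it is periodic and its blocks cover $\mathcal X$.

**Lemma 2** (The price)**.**

1. Under a cyclic schedule $\sigma$, the ratio $W_h/h$ converges almost surely and in mean to a constant $\kappa(\sigma)$ that does not depend on the initial state. We call $\kappa:=\inf_{\sigma\text{ cyclic}}\kappa(\sigma)$ the *price* of $(P,\mathcal B)$.
2. For every schedule and every $n\ge1$, we have $\min_x\mathbb E_xN_n\le n/\kappa\le a_n\le n/\kappa+D$.
3. For every $x$, we have $(1-\gamma)\sup_\sigma V^\sigma(x)\to1/(1+\kappa)$ as $\gamma\to1$. The supremum is over all schedules.

**Bounded memory.** Our second model has no verifier. Let $X_{h+1}=\delta(X_h,O_h)$, where the inputs $O_h$ are i.i.d. and $X_0=x_0$ is known. Let $P$ be the resulting chain, and let the correct action be $X_h$ itself.

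The agent sees only $O_h$, the walltime $W_h$, and its own memory $Z_h\in\{1,\dots,M\}$, where $M<m$. It may use any randomized map from $(O_h,W_h,Z_h)$ to $(A_h,C_h,Z_{h+1})$. Let $V_M^*$ be the optimal value over these policies, and let $\mathcal B_M$ be the family of all $M$-element subsets of $\mathcal X$.

**Theorem 3** (Bounded memory reduces to scheduling)**.** For $\mathcal B=\mathcal B_M$ and every $\gamma$,

$$\Big|V_M^*-\sup_\sigma V^\sigma(x_0)\Big|\le2(1+D).$$

Hence $(1-\gamma)V_M^*\to1/(1+\kappa)$. In contrast, the values of walltime-independent policies are bounded uniformly in $\gamma$. If $P$ is aperiodic, so are the values of uniform-compute policies, whose runtime is constant.

In the aperiodic case, a positive reward rate thus requires both reading the walltime and varying the compute.

## 3 HOW MUCH THINKING DOES A BOUNDED AGENT NEED?

Throughout this section $P$ is reversible. We give environment steps their own discount $\beta\in(0,1]$ and set

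$$J(\sigma)=\mathbb E_\mu\sum_{h\ge0}\beta^h\gamma^{W_{h+1}}.$$

The RAMDP value is the case $\beta=\gamma$, while $\beta=1$ charges only for thinking.

For a distribution $\lambda$ on $\mathcal B$, let $J(\lambda)$ be the mean of $J(\sigma)$ when the blocks of $\sigma$ are drawn independently from $\lambda$. This is the *win-stay, lose-shift* rule: keep a controller until it fails, then draw another. The walltime serves only to name the current draw.

Write $\langle f,g\rangle=\sum_x\mu(x)f(x)g(x)$. Let $\mathcal E(f,g)=\langle f,(I-\beta P)g\rangle$ be the Dirichlet form, with $\mathcal E(f)=\mathcal E(f,f)$. Define

$$\|F\|_{\mathcal B}=\min\Big\{\sum_{B\in\mathcal B}\sqrt{\mathcal E(g_B)}\;:\;\sum_{B\in\mathcal B}g_B=F,\ \ g_B=0\text{ outside }B\Big\}.$$

This is a norm, since $\mathcal E$ is positive definite on the functions supported in any one block. Finally, let

$$\Gamma=\max_{F\ne0}\ \frac{\langle\mathbf 1,F\rangle^2}{\gamma\,\mathcal E(F)+(1-\gamma)\|F\|_{\mathcal B}^2}.$$

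**Theorem 4** (Random switching is half-optimal)**.** For every reversible $P$, every $\mathcal B$, and all $\beta\in(0,1]$ and $\gamma\in(0,1)$,

$$\Gamma=\max_\lambda J(\lambda)\ \le\ \sup_\sigma J(\sigma)\ \le\ 2\Gamma.$$

Moreover, $J(\lambda)$ is concave in $\lambda$.

The factor does not depend on the number of states or on the mixing time. A schedule may anticipate where the chain will leave each block, and it may revisit regions on many time scales. All such planning can at most double the value.

**Corollary 5** (The price up to a factor two)**.** Let $K=\|\mathbf 1\|_{\mathcal B}^2$, computed with $\beta=1$. Then

$$K/2\ \le\ \kappa\ \le\ K.$$

The price is thus set by the smoothest partition of unity that the blocks support. It often has a closed form. Let $\tau_B=\min\{h\ge0:X_h\notin B\}$.

**Proposition 6** (Closed forms)**.**

1. For singleton blocks, $K=\big(\sum_x\sqrt{\mu(x)(1-P(x,x))}\big)^2$.
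2. We always have $K\ge1/\max_B\mathbb E_\mu\tau_B$. Equality holds if a group acts transitively on $\mathcal X$ and preserves $P$ and $\mathcal B$.
3. For the simple random walk on a ring with blocks $\mathcal B_M$, we have $K=m\big/\binom{M+2}{3}$.

By Theorem 3, item 3 prices an up-down counter modulo $m$ for an agent with $M$ memory states. For large $M$, one more bit of memory divides $K$ by about eight. Item 3 also gives $\kappa\ge0.75$ in Example 1.

> **Example 7. Both constants in Corollary 5 are sharp.**
>
> (a) Let $P$ be symmetric with zero diagonal, and let the blocks be singletons. Then $\kappa=m/2=K/2$. A memoryless agent pays exactly as much to follow a walk on a ring as to follow a walk on a complete graph.
>
> (b) Let the states be i.i.d. uniform on $\mathbb F_2^n\setminus\{0\}$, where $n\ge2$. Let the blocks be $\{x:u\cdot x=1\}$ for $u\ne0$. Then $\kappa\ge(1-n/m)K$, where $m=2^n-1$.

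## 4 COMPUTING THE PRICE

Anonymous (2027, §E) obtain best-in-class policies with the help of oracles that are uncomputable in general. For tracking tasks we can locate the limit of efficient approximation. The input is a rational matrix $P$ and an explicit list of blocks.

**Theorem 8** (Approximation threshold)**.** Fix $\epsilon>0$.

1. For reversible chains, $\kappa$ can be approximated within a factor $2+\epsilon$ in polynomial time. Approximating it within $2-\epsilon$ is NP-hard.
2. For general chains, approximating $\kappa$ within $c\ln m$ is NP-hard for some absolute constant $c>0$.

## 5 WHEN IS PLANNED WAITING HELPFUL?

Consider singleton blocks and an arbitrary irreducible chain. The chain enters $x$ from another state with frequency $\mu(x)(1-P(x,x))$. Under random switching, each such entry costs $1/\lambda_x$ steps on average. By Cauchy–Schwarz, the expression $K$ in Proposition 6(1) is therefore still the cost of the best random switching rule. We now show that without reversibility a planned schedule can do far better.

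Let $Q$ be an irreducible Markov matrix on $\mathcal Y$ with zero diagonal. A *tower over $Q$* is a sequence of chains $P_d$ on $\{0,1\}\times\mathcal Y^d$, specified by rates $\epsilon_1,\epsilon_2,\ldots\in(0,1)$. The chain $P_0$ flips the bit. The chain $P_d$ updates its last coordinate by $Q$ with probability $\epsilon_d$, and otherwise updates the other coordinates by $P_{d-1}$.

**Theorem 9** (Dichotomy)**.** Let the blocks be singletons.

1. If $Q$ is reversible, every tower over $Q$ has $\kappa(P_d)\ge K(P_d)/2$ for all $d$.
2. If $Q$ is not reversible, there are $\theta<1$ and a tower over $Q$ with $\kappa(P_d)\le\theta^dK(P_d)/2$ for all $d$.

The saving in item 2 is a positive power of the number of states. A familiar irreversible memory, the stack of recent observations, gives a logarithmic saving.

**Proposition 10** (Sliding windows)**.** Let $X_h$ be the last $k$ bits of a fair random stream, so that $m=2^k$. With blocks $\mathcal B_M$,

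$$\frac{m/M-1}{2k}\ \le\ \kappa\ \le\ (1+o(1))\,\frac{\lceil m/M\rceil}{k}\qquad(k\to\infty).$$

## 6 CONCLUSIONS

For a bounded agent, the walltime of an RAMDP is a memory with a well-defined price (§2). Under reversible dynamics, a convex program gives that price within a factor two (§3), and no polynomial-time algorithm achieves a smaller constant unless P = NP (§4). Irreversible dynamics can make the memory much cheaper (§5). One consequence is that an optimal runtime need not reflect the difficulty of the current decision, because it may encode what the agent wants to remember.

**Limitations and future work.** Our lower bounds concern tasks in which a wrong action ends the episode. The discounted guarantee assumes a stationary start. We do not charge for describing how a policy depends on the walltime. It remains open to treat recoverable errors, and to close the factor two in Proposition 10.

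## AI USE STATEMENT

This paper, including its proofs, was produced by an AI model. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

The paper has no experiments. Beyond textbook facts, the proofs use three published theorems, which are stated where they are needed (§§A.6, A.8).

## REFERENCES

M. H. Ammar and J. W. Wong. The design of teletext broadcast cycles. *Performance Evaluation*, 1985.

V. Anantharam and S. Verdú. Bits through queues. *IEEE Transactions on Information Theory*, 1996.

Anonymous. Perform better and spend less: Variable-compute policies in runtime-aware RL. Under review at *ICLR*, 2027.

A. Bar-Noy, R. Bhatia, J. Naor, and B. Schieber. Minimizing service and operation costs of periodic scheduling. *Mathematics of Operations Research*, 2002.

A. Bar-Noy, J. Naor, and B. Schieber. Pushing dependent data in clients–providers–servers systems. *Wireless Networks*, 2003.

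I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 2004.

L. Florescu, Y. Peres, and M. Z. Rácz. Optimal control for diffusions on graphs. *SIAM Journal on Discrete Mathematics*, 2018.

R. Ghugare, M. Bortkiewicz, A. Ziarko, and B. Eysenbach. On the role of computation in reinforcement learning. arXiv:2602.05999, 2026.

M. Griebel and P. Oswald. Greedy and randomized versions of the multiplicative Schwarz method. *Linear Algebra and its Applications*, 2012.

J. Hanna and N. Corrado. When can model-free reinforcement learning be enough for thinking? *NeurIPS*, 2025.

Y. Kwon. Cost comparisons for random and deterministic scans in component-wise Markov chains. arXiv:2610.01121, 2026.

J. Mykkeltveit. A proof of Golomb's conjecture for the de Bruijn graph. *Journal of Combinatorial Theory, Series B*, 1972.

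M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick. Maximum overhang. *American Mathematical Monthly*, 2009.

L. Peshkin, N. Meuleau, and L. P. Kaelbling. Learning policies with external memory. *ICML*, 1999.

R. Reveron-Fonseca. Memory or a clock? Auditing a memory advantage in XLand-MiniGrid with seeds, maps and evaluation noise apart. arXiv:2610.33816, 2026.

J. Xu. Iterative methods by space decomposition and subspace correction. *SIAM Review*, 1992.

## A DETAILED PROOFS

We use three elementary facts throughout.

**Exit times.** Every block misses a state, so $\tau_B$ has geometric tails and mean at most $D$. The variable $N_n$ is the first $h$ with $W_{h+1}\ge n$. It is therefore a stopping time for $(X_h)$, with finite moments and mean at most $nD$.

**Monotonicity.** Suppose that $W_0\le w_0\le w_1\le\cdots$ and that $X_h\in B_{w_h}$ whenever $w_h$ is finite. Then $W_{h+1}\le w_h$ by induction. Hence lowering the initial walltime, or deleting states from a trajectory, never delays the remaining states.

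**Bounded span.** Delete the states that precede the first visit to $y$. This removes at most $D$ decisions on average, each worth at most one. Alternatively, delete only $X_0$. By monotonicity, these deletions give

$$\mathbb E_xN_n\le D+\mathbb E_yN_n,\qquad V^\sigma(x)\le D+V^\sigma(y),\qquad V^\sigma\le \mathbf 1+\gamma PV^\sigma.\tag{1}$$

### A.1 Proof of Lemma 2

*Item 1.* Let $\sigma$ be cyclic with period $n$. The states $X_{N_{kn}}$, for $k\ge0$, form a finite Markov chain. Given the past, the increment $N_{(k+1)n}-N_{kn}\ge1$ has a law that depends only on $X_{N_{kn}}$.

By the ergodic theorem, $N_T/T$ converges almost surely and in mean to a positive limit, which depends only on the recurrent class entered. By (1), all classes give the same limit. Call it $1/\kappa(\sigma)$. Inverting gives $W_h/h\to\kappa(\sigma)$ almost surely. Since $W_h/h\le n$, the convergence also holds in mean.

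*Item 2.* Fix a schedule and let $b=\min_x\mathbb E_xN_n$. If $b>0$, its first $n$ blocks cover $\mathcal X$. Repeating them gives a cyclic schedule with $\mathbb EN_{kn}\ge kb$. Hence $b\le n/\kappa$, and (1) gives $a_n\le n/\kappa+D$.

Conversely, every cyclic schedule satisfies $\mathbb EN_{kn}\le ka_n$ by the strong Markov property. Hence $n/\kappa\le a_n$, and in particular $\kappa>0$.

*Item 3.* For cyclic $\sigma$, item 1 and bounded convergence give $(1-\gamma)V^\sigma(x)\to1/(1+\kappa(\sigma))$. This proves the lower bound.

For the upper bound, let $v=(1-\gamma)\sup_{\sigma,x}V^\sigma(x)\le1$. Split the return at walltime $n$ and apply Jensen's inequality:

$$(1-\gamma)V^\sigma(x)\le1-\mathbb E_x[\gamma^{N_n}](1-\gamma^nv)\le1-\gamma^{a_n}(1-\gamma^nv).$$

Thus $v\le(1-\gamma^{a_n})/(1-\gamma^{a_n+n})$, which tends to $a_n/(a_n+n)$ as $\gamma\to1$. Now let $n\to\infty$ and use item 2. □

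### A.2 Proof of Theorem 3

*From schedules to policies.* Given $\sigma$, prepend a block containing $x_0$ and call the result $(B_w)$. The policy maintains the invariant that $X_h\in B_{W_h}$ and that $Z_h$ is the index of $X_h$ within this block.

At decision $h$ it decodes and plays $X_h$, and computes $X_{h+1}=\delta(X_h,O_h)$. It then waits until the first $w\ge W_h$ with $X_{h+1}\in B_w$. By monotonicity its value is at least $\gamma PV^\sigma(x_0)$, which is at least $V^\sigma(x_0)-1$ by (1).

*From policies to schedules.* Fix a policy. An infinite runtime is no better than a wrong action, so assume that runtimes are finite. Let $q(x\mid w,z)$ be the probability of playing $x$ at walltime $w$ with memory $z$, averaged over the input. For each $(w,z)$, at most one $x$ has $q(x\mid w,z)>1/2$. So we can choose $B_w\in\mathcal B_M$ to contain every $x$ with $\max_zq(x\mid w,z)>1/2$.

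Let the process continue after a mistake, and let $I_h$ indicate that all actions before decision $h$ were correct. Let $\mathcal F_h$ be the history just before $O_h$ is drawn. Put $E_h=I_h\,\mathbb I(X_h\notin B_{W_h})$. The input $O_h$ is independent of $\mathcal F_h$, so on $\{E_h=1\}$ the policy errs with conditional probability at least $1/2$. Therefore

$$\mathbb E\sum_hE_h\le2\,\mathbb E\sum_h(I_h-I_{h+1})\le2.\tag{2}$$

Let $U_w(x)$ be the value of the schedule $(B_w)$ started in state $x$ at walltime $w$. It is nonincreasing in $w$. The quantity $\gamma^w+\gamma PU_w(x)$ equals $U_w(x)$ when $x\in B_w$. By (1), it is at most $U_w(x)+1+D$ for every $x$.

Set $\Psi_h=I_h\gamma^hU_{W_h}(X_h)$. Since $W_{h+1}\ge W_h$ and $I_{h+1}\le I_h$,

$$\mathbb E\big[I_{h+1}\gamma^{h+W_{h+1}}+\Psi_{h+1}\mid\mathcal F_h\big]\le I_h\gamma^h\big(\gamma^{W_h}+\gamma PU_{W_h}(X_h)\big)\le\Psi_h+(1+D)E_h.$$

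Summing over $h$ and using (2) bounds the value of the policy by $U_0(x_0)+2(1+D)$.

*Restricted policies.* If the policy ignores the walltime, we can take $B_w$ constant. Then $U_0\le D$, and the value is at most $3D+2$.

If the runtime is constant, the sets $B_{W_h}$ are deterministic. For aperiodic $P$, choose $n$ and $p>0$ such that all entries of $P^n$ are at least $p$. Given the past, any $n+1$ consecutive decisions contain a mistake with probability at least $p/2$. The value is thus at most $2(n+1)/p$. □

### A.3 Proof of Theorem 4

Let $L=I-\beta P$. By reversibility, $L$ is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle$.

*Step 1: every schedule has $J(\sigma)\le2\Gamma$.* Define

$$f_t(x)=\frac1{\mu(x)}\,\mathbb E_\mu\sum_h\beta^h\,\mathbb I(X_h=x,\ W_{h+1}=t).$$

The function $f_t$ is supported in $B_t$ and is bounded uniformly in $t$. Put

$$F_t=\sum_{s\le t}f_s,\qquad F_{-1}=0,\qquad F=\sum_t\gamma^tf_t=(1-\gamma)\sum_t\gamma^tF_t.$$

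Then $J(\sigma)=\langle\mathbf 1,F\rangle>0$.

Let $N=N_{t+1}$. For any function $v$, optional stopping gives

$$\mathcal E(F_t,v)=\mathbb E_\mu\sum_{h<N}\beta^h(Lv)(X_h)=\langle\mathbf 1,v\rangle-\mathbb E_\mu\big[\beta^Nv(X_N)\big].$$

Since $W_N\le t<W_{N+1}$, we have $X_N\notin B_t$. So the last term vanishes for $v=f_t$. The symmetry of $\mathcal E$ now gives

$$2\langle\mathbf 1,f_t\rangle=2\mathcal E(F_t,f_t)=\mathcal E(f_t)+\mathcal E(F_t)-\mathcal E(F_{t-1}).$$

Multiply by $\gamma^t$ and sum over $t$. The sums converge because $\mathcal E(F_t)=O(t^2)$, and we obtain

$$2J(\sigma)=\sum_t\gamma^t\mathcal E(f_t)+(1-\gamma)\sum_t\gamma^t\mathcal E(F_t).\tag{3}$$

By convexity, the second term is at least $\mathcal E(F)$. For the first, the triangle and Cauchy–Schwarz inequalities give

$$\|F\|_{\mathcal B}^2\le\Big(\sum_t\gamma^t\sqrt{\mathcal E(f_t)}\Big)^2\le\frac1{1-\gamma}\sum_t\gamma^t\mathcal E(f_t).$$

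Substituting into (3) yields

$$2J(\sigma)\ge(1-\gamma)\|F\|_{\mathcal B}^2+\mathcal E(F)\ge J(\sigma)^2/\Gamma.$$

*Step 2: the value of random switching.* For a block $B$, let $G_Bv(x)=\mathbb E_x\sum_{h<\tau_B}\beta^hv(X_h)$. This function is supported in $B$ and satisfies $LG_Bv=v$ on $B$. Hence

$$\mathcal E(g,G_Bv)=\langle g,v\rangle\quad\text{for every }g\text{ supported in }B.\tag{4}$$

In particular, $\langle u,G_Bv\rangle=\mathcal E(G_Bu,G_Bv)$. So $G_B$ is self-adjoint, and $\langle u,G_Bu\rangle>0$ unless $u$ vanishes on $B$. By optional stopping, $(I-G_BL)v(x)=\mathbb E_x[\beta^{\tau_B}v(X_{\tau_B})]$, so $I-G_BL$ is substochastic.

Let $G=\sum_B\lambda_BG_B$, and let $V(x)$ be the mean of $\sum_h\beta^h\gamma^{W_{h+1}}$ under random switching from $x$. Conditioning on the first block gives

$$V=G\mathbf 1+\gamma(I-GL)V.$$

This equation has a unique solution, which is continuous in $\lambda$.

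Suppose that $\lambda$ has full support. Then $G$ is positive definite, and the equation reads $AV=\mathbf 1$, where $A=\gamma L+(1-\gamma)G^{-1}$ is also positive definite. Therefore

$$J(\lambda)=\langle\mathbf 1,A^{-1}\mathbf 1\rangle=\max_{F\ne0}\frac{\langle\mathbf 1,F\rangle^2}{\gamma\,\mathcal E(F)+(1-\gamma)\langle F,G^{-1}F\rangle}.\tag{5}$$

*Step 3: optimizing $\lambda$.* We claim that

$$\inf_\lambda\,\langle F,G^{-1}F\rangle=\|F\|_{\mathcal B}^2,\tag{6}$$

where the infimum is over distributions with full support. Fix $F\ne0$ and let $u=G^{-1}F$. The decomposition $F=\sum_B\lambda_BG_Bu$ gives

$$\|F\|_{\mathcal B}\le\sum_B\lambda_B\sqrt{\langle u,G_Bu\rangle}\le\sqrt{\langle u,Gu\rangle}=\sqrt{\langle F,G^{-1}F\rangle}.$$

For the reverse inequality, let $(g_B)$ be an optimal decomposition of $F$. By (4) and Cauchy–Schwarz,

$$\langle F,u\rangle=\sum_B\mathcal E(g_B,G_Bu)\le\Big(\sum_B\frac{\mathcal E(g_B)}{\lambda_B}\Big)^{1/2}\langle F,u\rangle^{1/2}.$$

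For $\epsilon\in(0,1)$, choose $\lambda$ with full support and $\lambda_B\ge(1-\epsilon)\sqrt{\mathcal E(g_B)}/\|F\|_{\mathcal B}$. Then $\langle F,u\rangle\le\|F\|_{\mathcal B}^2/(1-\epsilon)$, which proves (6). Combining (5), (6) and continuity gives $\max_\lambda J(\lambda)=\Gamma$. Since $J(\lambda)$ is an average of values $J(\sigma)$, it is at most their supremum.

*Step 4: concavity.* We also have $J(\lambda)=\max_F\{2\langle\mathbf 1,F\rangle-\langle F,AF\rangle\}$. The map $(F,G)\mapsto\langle F,G^{-1}F\rangle$ is jointly convex, and $G$ is linear in $\lambda$. So $J$ is concave on the interior of the simplex, and by continuity on all of it. □

### A.4 Proof of Corollary 5

Take $\beta=1$. Summation by parts gives $J(\sigma)=(1-\gamma)\sum_{n\ge1}\gamma^{n-1}\mathbb E_\mu N_n$. By Lemma 2(2), every schedule has $(1-\gamma)J(\sigma)\le1/\kappa+(1-\gamma)D$. For cyclic $\sigma$, the left side tends to $1/\kappa(\sigma)$. Hence $(1-\gamma)\sup_\sigma J(\sigma)\to1/\kappa$ as $\gamma\to1$.

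Next,

$$\frac1{(1-\gamma)\Gamma}=\min_{\langle\mathbf 1,F\rangle=1}\Big\{\frac\gamma{1-\gamma}\,\mathcal E(F)+\|F\|_{\mathcal B}^2\Big\}\le K,$$

as the choice $F=\mathbf 1$ shows. So the minimizers are bounded, and their energies tend to zero as $\gamma\to1$. Only constants have zero energy, so the minimizers converge to $\mathbf 1$. Thus $(1-\gamma)\Gamma\to1/K$. Theorem 4 now gives $1/K\le1/\kappa\le2/K$. □

### A.5 Proofs of Proposition 6 and Example 7

Here $\beta=1$.

*Proposition 6(1).* The only decomposition of $\mathbf 1$ is into the indicators of the states. The indicator of $x$ has energy $\mu(x)(1-P(x,x))$.

*Proposition 6(2).* Let $u_B=G_B\mathbf 1$ and $\tau^*=\max_B\mathbb E_\mu\tau_B$. By (4), $\mathcal E(u_B)=\langle\mathbf 1,u_B\rangle=\mathbb E_\mu\tau_B$. Every decomposition of $\mathbf 1$ therefore satisfies

$$1=\sum_B\langle g_B,\mathbf 1\rangle=\sum_B\mathcal E(g_B,u_B)\le\sqrt{\tau^*}\sum_B\sqrt{\mathcal E(g_B)}.$$

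Hence $K\ge1/\tau^*$.

In the transitive case $\mu$ is uniform. Take a block $B$ that attains $\tau^*$ and average the translates of $u_B$ over the group. The average is $\tau^*\mathbf 1$, and each translate has norm at most $\sqrt{\tau^*}$. Hence $K\le1/\tau^*$.

*Proposition 6(3).* From the $j$-th state of an arc of length $\ell$, the mean exit time is $j(\ell+1-j)$. These times sum to $\binom{\ell+2}3$, which is superadditive in $\ell$. So a single arc of length $M$ maximizes $\mathbb E_\mu\tau_B$. Now apply item 2.

*Example 7(a).* Here $K=m$, so $\kappa\ge m/2$. Number the states and schedule them cyclically. A move from $x$ to $y$ costs $(y-x)\bmod m$. The reverse move is equally frequent, and the two costs sum to $m$. This schedule therefore has price $m/2$.

*Example 7(b).* Suppose that the states are i.i.d. and that any $j$ blocks leave mass at least $e_j$ uncovered. Given the past, $C_h-1\ge j$ then has probability at least $e_j$. By Lemma 2(1),

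$$\kappa\ge\sum_{j\ge1}e_j.\tag{7}$$

Any $j\le n$ linear forms on $\mathbb F_2^n$ have at least $2^{n-j}-1$ common nonzero roots. So $\kappa\ge\sum_{j=1}^n(2^{n-j}-1)/m=1-n/m$.

The general linear group acts transitively and preserves the blocks. Each block has mass $p>1/2$, so $K=(1-p)/p<1$ by Proposition 6(2). □

### A.6 Proof of Theorem 8

*Item 1.* The number $\sqrt K$ is the minimum of a sum of Euclidean norms under linear constraints. The program has polynomial size, its quadratic forms are rational and positive definite, and $K\ge1/D$. So the ellipsoid method approximates $K$ to any fixed relative accuracy in polynomial time. Corollary 5 then gives the factor $2+\epsilon$.

For hardness we use the gap theorem of Feige, Lovász & Tetali (2004). *For every integer $c\ge1$ and every $\eta>0$, given a set system and an integer $t$, it is NP-hard to distinguish two cases:*

- *(Yes) Some $t$ sets cover the ground set.*
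- *(No) For each $j\le ct$, any $j$ sets cover at most a fraction $1-(1-1/t)^j+\eta$ of it.*

Discarding trivial instances, assume that $t\ge2$ and that the sets are proper and cover the ground set. Use them as blocks, with i.i.d. uniform states. This chain is reversible.

In the Yes case, schedule the $t$ covering sets cyclically. Shrink them to a partition with masses $p_1,\dots,p_t$. By monotonicity,

$$\kappa\le\sum_{i,j}p_ip_j\big((j-i)\bmod t\big)=\frac t2\Big(1-\sum_ip_i^2\Big)\le\frac{t-1}2.$$

In the No case, (7) gives

$$\kappa\ge\sum_{j=1}^{ct}\big((1-1/t)^j-\eta\big)\ge(t-1)\big(1-e^{-c}-2c\eta\big).$$

Take $c$ large and then $\eta$ small, so that the ratio of these bounds exceeds $2-\epsilon$.

*Item 2.* Dinur & Steurer (2014) proved that *for every $\eta>0$, it is NP-hard to approximate the minimum set cover of a $u$-element ground set within $(1-\eta)\ln u$.*

Take an instance with ground set $U$ and optimum $t$, and put $n=4u$. Define a chain on $U\times\mathbb Z_n$ that moves from $(x,i)$ to $(x',i+1)$, with $x'$ uniform. The blocks are $S\times\{i\}$, where $S$ is a given set and $i$ is a layer. Scheduling an optimal cover for each layer in turn gives $\kappa\le t$.

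Now consider the first $T=tn/2$ blocks of any schedule. Call a layer *heavy* if at least $t$ of these blocks lie in it, and *light* otherwise. At most $n/2$ layers are heavy.

Each light layer contains a state that none of the $T$ blocks covers. On entering such a layer, the chain lands on that state with probability $1/u$. The expected number of decisions in light layers is therefore at most $u$.

Every full lap has at least as many light decisions as heavy ones, and a partial lap has at most $n/2$ heavy decisions. Thus $a_T\le2u+n/2=n$, and Lemma 2(2) gives $\kappa\ge t/2$. So $\kappa$ determines $t$ within a factor two, and $m=4u^2$. □

### A.7 Proof of Theorem 9

Let $\nu$ be the stationary distribution of $Q$, and let $R=(\sum_y\sqrt{\nu_y})^2$. Each $P_d$ is irreducible and has zero diagonal. Its stationary distribution is the product of a fair bit and $d$ copies of $\nu$. Hence $K(P_d)=2R^d$. If $Q$ is reversible then so is $P_d$, and item 1 follows from Corollary 5.

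Suppose now that $Q$ is not reversible.

*Step 1: an order with excess forward flow.* For a linear order on $\mathcal Y$, let $\alpha=\sum_{y'<y}\nu_{y'}Q(y',y)$. Reversing the order replaces $\alpha$ by $1-\alpha$. Swapping two adjacent elements $y,y'$ changes $\alpha$ by $\pm(\nu_yQ(y,y')-\nu_{y'}Q(y',y))$, which is nonzero for some pair. So some order has $\alpha>1/2$. Fix such an order.

*Step 2: an auxiliary process.* For $\eta>0$, let $t_y=\eta\sqrt{\nu_y/R}$ and $p_y=1-e^{-t_y}$. Note that $\sum_yt_y=\eta$. A *round* has one phase for each $y$, in the fixed order. In phase $y$, a particle located at $y$ makes one $Q$-jump with probability $p_y$. A particle elsewhere stays put.

The positions at the starts of rounds form an irreducible chain. In stationarity, let $u_y$ be the expected number of jumps from $y$ per round. Inflow equals outflow, so $u=uQ$. Thus $u=\phi\nu$, where $\phi$ is the expected number of jumps per round.

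Just before phase $y$, the particle is at $y$ with probability $u_y/p_y$. At the start of the round it is therefore at $y$ with probability $u_y/p_y-\sum_{y'<y}u_{y'}Q(y',y)$. Summing over $y$ gives $1/\phi=\sum_y\nu_y/p_y-\alpha$. Since $1/p_y=1/t_y+1/2+O(\eta)$,

$$\eta/\phi=R-(\alpha-\tfrac12)\eta+O(\eta^2).$$

Fix a small $\eta$ and a $\theta<1$ such that $\eta/\phi<\theta R$. Both depend only on $Q$.

*Step 3: adding a coordinate.* Suppose that $P_{d-1}$ has been chosen, and let $\sigma$ be a cyclic schedule for it. Write $\epsilon=\epsilon_d$. We schedule $P_d$ in rounds. Phase $y$ consists of the first $\lceil\kappa(\sigma)t_y/\epsilon\rceil$ entries of $\sigma$, with $y$ appended as the last coordinate.

Suppose the last coordinate is $y$ when this phase starts. Let $N$ be the number of decisions that $P_{d-1}$ alone would make during the phase. Let $\xi\ge1$ be an independent geometric variable with parameter $\epsilon$. The chain $P_d$ makes $\min(N,\xi)$ decisions, and its last coordinate jumps exactly when $\xi\le N$. Moreover,

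$$\epsilon\,\mathbb E\min(N,\xi)=\mathbb P(\xi\le N)=1-\mathbb E(1-\epsilon)^N.$$

As $\epsilon\to0$, we have $\epsilon N\to t_y$ almost surely by Lemma 2(1). So the jump probability tends to $p_y$, uniformly over the finitely many values of the other coordinates.

Fix a number $k$ of rounds. From any initial state, $\epsilon$ times the expected number of decisions equals the expected number of jumps. As $\epsilon\to0$, this converges to the corresponding number for the auxiliary process, which is $k\phi+O(1)$. Meanwhile, $\epsilon$ times the length of the $k$ rounds converges to $k\eta\,\kappa(\sigma)$.

Apply the first inequality of Lemma 2(2). Then let $k\to\infty$ and take the infimum over $\sigma$. This gives

$$\limsup_{\epsilon\to0}\kappa(P_d)\le(\eta/\phi)\,\kappa(P_{d-1}).$$

We can therefore choose $\epsilon_d$ so that $\kappa(P_d)\le\theta R\,\kappa(P_{d-1})$. Since $\kappa(P_0)=1$, induction gives $\kappa(P_d)\le\theta^dR^d$. □

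### A.8 Proof of Proposition 10

*Lower bound.* The states $X_k,X_{2k},\dots$ are i.i.d. uniform. By monotonicity, a cyclic schedule $\sigma$ has price at most $k\,\kappa(\sigma)$ on this subsequence. For i.i.d. uniform states, Proposition 6(2) gives $K=m/M-1$. Corollary 5 then yields $k\kappa\ge(m/M-1)/2$.

*Upper bound.* Mykkeltveit (1972) proved that *the binary de Bruijn graph of order $n$ has a set of $z_n$ vertices that meets every directed cycle, where $z_n=(1+o(1))2^n/n$ is the number of binary necklaces of length $n$.*

The vertices of the graph of order $k+1$ are the transitions of our chain. So we can mark $z_{k+1}$ transitions and order the states so that every unmarked transition goes forward. Cut this order into $b=\lceil m/M\rceil$ consecutive pieces of size at most $M$, and schedule the pieces cyclically. Padding the last piece to size $M$ can only help.

An unmarked transition keeps the walltime within the current period, and a marked one advances it by at most one period. Marked transitions occur with frequency $z_{k+1}/2^{k+1}$. Hence $\kappa\le b\,z_{k+1}/2^{k+1}=(1+o(1))\,b/k$. □
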